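# On testing rotational symmetry when the axis may be unidentified

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing rotational symmetry on $\mathcal S^{p-1}$, $p\ge3$, about an unspecified axis that need not be consistently estimable. We study the minimum chi-square statistic based on the spherical harmonics of finitely many degrees. Its classical critical value, which subtracts $p-1$ degrees of freedom for the axis, is shown to be asymptotically valid uniformly over all rotationally symmetric distributions for which the covariance matrix of the harmonics is bounded away from singularity. No identification, shape or smoothness condition is needed, and the error bound is non-asymptotic. A randomization version has level at most $\alpha$ at every sample size and under every rotationally symmetric distribution. Wherever the harmonics have nonzero mean and nonsingular covariance, both tests are locally asymptotically maximin against exponential tilts by these harmonics, which include Fisher–Bingham alternatives. The proofs rest on a sharp lower bound for the volume of tubes around centered, equivariantly mapped spheres, obtained by mean curvature flow.

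## 1 Introduction

### 1.1 Motivation

A distribution on $\mathcal S^{p-1}$ is *rotationally symmetric* about $\theta$ if it is invariant under the group $\mathcal O_\theta$ of orthogonal matrices fixing $\theta$. Much of directional inference relies on this assumption. For a specified $\theta$, it can be tested as in Jupp and Spurr (1983), or through spherical harmonics as in Jammalamadaka and Terdik (2019). For an unspecified $\theta$, García-Portugués, Paindaveine and Verdebout (2020), henceforth GPV, constructed semiparametric location, scatter and hybrid tests, and established Le Cam optimality for the first two.

Their tests require a root-$n$ consistent estimator of $\theta$. The user must therefore know beforehand whether the data are, for instance, unimodal or axial, and a wrong choice can drive the null rejection probability to one (Section 2.1). Close to uniformity, no choice of estimator is consistent; see Paindaveine and Verdebout (2017). Recent tests of symmetry about an unknown mirror similarly require a spectral gap (Cholaquidis et al., 2026).

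One can avoid estimation by minimizing a specified-$\theta$ statistic over $\theta$. Keeping the specified-$\theta$ critical value is then safe, but loses power. Efficiency calls for subtracting $p-1$ degrees of freedom, and the usual justification of this step again needs identification. The question we address is whether the subtraction remains legitimate when the axis is weakly identified or not identified at all.

In general it need not be. Chi-square tests may overreject at singular points of a null hypothesis (Drton, 2009) or when a Jacobian degenerates (Dovonon and Renault, 2013). General remedies modify the test, through a curvature bound (Andrews and Mikusheva, 2016) or a preliminary confidence set (Andrews, 2017). The closest positive result we know is that of Guggenberger et al. (2012), who justify the subtraction in linear instrumental variable regression under a Kronecker covariance structure. Here the null hypothesis is a cone of unbounded curvature, and the covariance depends on an unknown angular distribution.

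### 1.2 Summary of the main contributions

We answer the question positively for every minimum chi-square test based on a finite-dimensional rotation-invariant space of functions. There are three contributions.

1. **Uniform validity.** The classical chi-square law bounds the null distribution of the statistic, up to an explicit error. This error depends only on the sample size, the number of moments, and a lower bound on their covariance matrix (Theorem 4).

2. **Exactness without loss of efficiency.** A randomization version controls the level in finite samples over the whole null hypothesis. When the moments have nonzero mean and nonsingular covariance, both versions are locally asymptotically maximin against the corresponding exponential tilts (Theorems 5 and 6).

3. **A tube inequality.** Both results rest on a comparison between tubes around centered equivariant spheres and tubes around great spheres (Theorems 1 and 2). It holds at every radius, with no assumption on curvature.

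Lower bounds for tubes are known for suitable fibers of continuous maps (Gromov, 2003) and for zero sets of holomorphic maps (Klartag, 2018). For minimal submanifolds of spheres, they can be derived from the comparison of Heintze and Karcher (1978); see also Gimeno i Garcia and Torres-Valverde (2026). The sets that arise here are generally not minimal. We handle this by moving them along their mean curvature flow. The flow of group orbits was studied by Pacini (2003), and the description of the flow by distance functions is due to Ambrosio and Soner (1996). To our knowledge, the resulting tube inequality is new.

Section 2 defines the tests and gives their null and non-null properties. Section 3 treats exact tests. Section 4 returns to the sign statistics of GPV, and Section 5 lists open questions. The supplement contains the proofs.

## 2 Testing rotational symmetry about a possibly unidentified $\theta$

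Throughout, $p\ge3$, $q:=p-1$, $\alpha\in(0,1)$, and $\le_{\rm st}$ denotes stochastic order. The columns of $\Gamma_\theta$ form an orthonormal basis of $\theta^\perp$. The cosine and sign of $X$ are $V_\theta:=X^T\theta$ and $U_\theta:=\Gamma_\theta^TX/\|\Gamma_\theta^TX\|$.

Let $h_\ell:\mathcal S^{p-1}\to\mathbb R^{d_\ell}$ list a basis of the spherical harmonics of degree $\ell$, orthonormal for the uniform probability measure. The addition formula reads
$$h_\ell(x)^Th_\ell(y)=d_\ell\,C_\ell(x^Ty),\tag{1}$$
where $C_\ell$ is the Gegenbauer polynomial normalized by $C_\ell(1)=1$. For $\ell\ge1$, it has a zero in $[0,1)$ and satisfies $|C_\ell|<1$ on $(-1,1)$.

Fix a finite nonempty set $\mathcal L\ne\{1\}$ of positive integers, and let $h:=(h_\ell)_{\ell\in\mathcal L}$, with values in $\mathbb R^d$. Then $\|h\|^2=d$, and $h(Ox)=\rho(O)h(x)$ for an orthogonal representation $\rho$. The vectors fixed by $\rho(\mathcal O_\theta)$ form the subspace
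$$\mathcal Z_\theta:=\{(a_\ell h_\ell(\theta))_{\ell\in\mathcal L}:a_\ell\in\mathbb R\}.$$
Their union $\mathcal K:=\bigcup_\theta\mathcal Z_\theta$ is a closed cone.

Write $\mu_P$ and $\Sigma_P$ for the mean and covariance matrix of $h(X)$ under $P$. If $P$ is rotationally symmetric about $\theta$, then $\mu_P\in\mathcal Z_\theta$ and $\Sigma_P$ commutes with $\rho(\mathcal O_\theta)$. In general, $\Sigma_P$ is not invariant under other rotations.

### 2.1 The proposed tests

Let $X_1,\dots,X_n$ be a random sample from $P$. Let $\bar h$ and $S$ be the sample mean and covariance matrix, with divisor $n$, of the $h(X_i)$. Put $\operatorname{dist}_\Sigma(y,A):=\inf_{z\in A}\|\Sigma^{-1/2}(y-z)\|$ and
$$Q_n:=n\operatorname{dist}_S^2(\bar h,\mathcal K),\qquad k:=d-|\mathcal L|-(p-1),$$
with $Q_n:=0$ if $S$ is singular. Note that $k\ge1$, because $d_\ell>p$ for $\ell\ge2$.

The test $\phi_n$ rejects when $Q_n>\chi^2_{k,1-\alpha}$. Computing $Q_n$ requires a generalized least squares fit for each $\theta$, followed by a global minimization over $\theta$. For $\mathcal L=\{2\}$ and $\mathcal L=\{1,2\}$, the number $k$ equals the degrees of freedom of the scatter and hybrid tests of GPV, respectively.

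To see what can go wrong with a plug-in test, consider the density $1+\varepsilon C_2(x^T\theta_0)$ with respect to the uniform law, where $0<\varepsilon<1$. With $v:=\Gamma_\theta^T\theta_0$, direct integration gives
$$\mathrm E[U_\theta U_\theta^T]-\frac1qI_q=\frac{2\varepsilon}{p^2-1}\Big(vv^T-\frac{\|v\|^2}{q}I_q\Big),$$
which vanishes only at $\theta=\pm\theta_0$. Since $\mathrm E[X]=0$, the spherical mean has a continuous limit law. By the uniform law of large numbers, the scatter test based on it rejects with probability tending to one. The assumptions of GPV exclude this choice of estimator here, whereas $\phi_n$ requires no such choice.

### 2.2 Tubes around equivariant surfaces

In the next two theorems, $N>q\ge2$, and $\varrho$ is a continuous orthogonal representation of $O(q)$ on $\mathbb R^N$ **with no nonzero fixed vector**. A map $x$ is *equivariant* if $x(Ou)=\varrho(O)x(u)$ for all $O\in O(q)$.

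**Theorem 1.** *Let $x:\mathcal S^{q-1}\to\mathcal S^{N-1}$ be equivariant, and let $\xi$ be uniform on $\mathcal S^{N-1}$. Then*
$$(\xi_1^2+\dots+\xi_q^2)^{1/2}\ \le_{\rm st}\ \max_{u\in\mathcal S^{q-1}}\xi^Tx(u).$$

Equivalently, a geodesic tube around $x(\mathcal S^{q-1})$ has at least the volume of the tube of the same radius around a great $(q-1)$-sphere.

Multiplying by an independent $\chi_N$ variable gives a statement on centered isotropic Gaussian fields on $\mathcal S^{q-1}$. If such a field has unit variance and a finite harmonic expansion without constant term, then its maximum stochastically dominates $\chi_q$. Slepian's lemma does not give this directly: the covariance inequality it needs fails at antipodal points as soon as an even degree is present.

**Theorem 2.** *Let $\mathcal B\subset\mathbb R^q$ be a ball centered at the origin, let $w:\mathcal B\to\mathbb R^N$ be continuous and equivariant, and let $Z\sim\mathcal N(0,I_N)$. Then, for all $c>0$,*
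$$\mathrm P\Big[\inf_{t\in\mathcal B}\|Z-w(t)\|^2>c\Big]\le\mathrm P[\chi^2_{N-q}>c]+\mathrm P\Big[\|Z\|\ge\sup_{\mathcal B}\|w\|\Big].$$

When $w$ is unbounded, the last term vanishes. Minimization then removes at least $q$ degrees of freedom, even if $w$ is not differentiable or has zero derivative at the origin. Equality holds for injective linear maps on $\mathbb R^q$. Fixed vectors must be excluded, as the half-line $w(t)=\|t\|e$ spanned by a fixed vector $e$ shows.

### 2.3 Null results

We first state the bound in the Gaussian model. There it is exact, and holds conditionally on the component in $\mathcal Z_{\theta_0}$.

**Theorem 3.** *Let $\Sigma$ be positive definite and commute with $\rho(\mathcal O_{\theta_0})$. Let $Z$ be standard normal on $\mathcal Z_{\theta_0}^\perp$. Then, for every $y\in\mathcal Z_{\theta_0}$,*
$$\operatorname{dist}^2_\Sigma(y+\Sigma^{1/2}Z,\mathcal K)\le_{\rm st}\chi^2_k.$$
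*Consequently, $\operatorname{dist}^2_\Sigma(Y,\mathcal K)\le_{\rm st}\chi^2_k$ whenever $Y\sim\mathcal N(\mu,\Sigma)$ with $\mu\in\mathcal Z_{\theta_0}$.*

For $\lambda>0$, let $\mathcal P_\lambda$ be the set of distributions that are rotationally symmetric about some axis and satisfy $\Sigma_P\ge\lambda I_d$. Every absolutely continuous rotationally symmetric distribution belongs to some $\mathcal P_\lambda$. If its density with respect to the uniform law is at least $\lambda$, then it belongs to $\mathcal P_\lambda$ for every $\mathcal L$. No condition is put on $\mu_P$, which may be zero or arbitrarily small.

The following is our main result.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $p\ge3$, all $\mathcal L$, all $n\ge3$, all $\lambda>0$ and all $c>0$,*
$$\sup_{P\in\mathcal P_\lambda}P[Q_n>c]\le\mathrm P[\chi^2_k>c]+C\Big(\frac{d^2\log^2n}{\lambda n}\Big)^{1/3}.$$

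The dimension, the degrees and $\lambda$ may therefore vary with $n$. For instance, with $\mathcal L=\{1,2\}$ the level is asymptotically controlled whenever $p^4\log^2n=o(\lambda n)$.

### 2.4 Non-null results

Let $p$ and $\mathcal L$ be fixed. Let $P$ be rotationally symmetric, with $\mu:=\mu_P\ne0$ and $\Sigma:=\Sigma_P$ nonsingular. We show in the supplement that $\mathcal K$ is then, near $\mu$, a manifold of codimension $k$. Denote its tangent space at $\mu$ by $T$.

Consider the exponential tilts $dP_\tau\propto\exp(\tau^Th)\,dP$, and put $\delta^2(\tau):=\operatorname{dist}_\Sigma^2(\Sigma\tau,T)$. This is the squared distance, in the Fisher metric, from $\tau$ to the directions along which the mean of $h$ stays in $\mathcal K$ to first order.

**Theorem 5.** *Under these conditions, the following hold.*

*(i) Under $n^{-1/2}$-local alternatives along a path through $P$ that is differentiable in quadratic mean with score $s$, the statistic $Q_n$ converges in law to $\chi^2_k(\delta^2)$, where $\delta^2=\operatorname{dist}_\Sigma^2(\mathrm E_P[hs],T)$. In particular, its limit under $P$ is $\chi^2_k$.*

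*(ii) The test $\phi_n$ is locally asymptotically maximin against the tilts. That is, for all $c>0$ and all tests $\psi_n$ with $\limsup_n\mathrm E_P[\psi_n]\le\alpha$,*
$$\inf_{\delta^2(\tau)\ge c}\ \liminf_{n\to\infty}\mathrm E_{P_{\tau/\sqrt n}}[\psi_n]\le\mathrm P[\chi_k^2(c)>\chi^2_{k,1-\alpha}],$$
*with equality for $\psi_n=\phi_n$.*

The competitors in (ii) need only be valid at $P$, so uniform validity costs nothing in this criterion. If $P$ belongs to the exponential model generated by $h$ (Beran, 1979), the tilts make up that whole model. For $\mathcal L=\{1,2\}$, a single test is thus maximin against Fisher–Bingham alternatives at every non-uniform von Mises–Fisher, Watson or Bingham–Mardia distribution.

**Corollary 1.** *Fix $p\ge3$ and $\lambda\in(0,1)$.*

*(i) For fixed $\mathcal L$, $\lim_n\sup_{P\in\mathcal P_\lambda}\mathrm E_P[\phi_n]=\alpha$.*

*(ii) Let $\mathcal L=\{1,\dots,L_n\}$, with $L_n\to\infty$ and $d\log n=o(\sqrt n)$. Then $\phi_n$ has asymptotic level at most $\alpha$, uniformly over the rotationally symmetric densities bounded below by $\lambda$. It is consistent against every absolutely continuous distribution that is not rotationally symmetric.*

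## 3 Exact tests

For a given $\theta$, let $Q_{n,\theta}^*$ be the statistic computed from $O_1X_1,\dots,O_nX_n$, where the $O_i$ are independent and Haar distributed on $\mathcal O_\theta$. This statistic is again minimized over all axes. Define
$$\pi_n:=\sup_\theta\ \mathrm P[Q^*_{n,\theta}\ge Q_n\mid X_1,\dots,X_n].$$
As a supremum of jointly Borel functions, $\pi_n$ is universally measurable.

Maximizing a $p$-value over a nuisance parameter is a classical way to control the level (Berger and Boos, 1994; Dufour, 2006). The issue is its power. Randomizing about a wrong axis can produce a weakly identified distribution even if $P$ is well identified, and this might inflate $\pi_n$. Theorem 3 rules that out.

**Theorem 6.** *Fix $p\ge3$ and $\mathcal L$, and let $F_k$ be the distribution function of $\chi^2_k$.*

*(i) For every $n$ and every rotationally symmetric $P$, $P[\pi_n\le\alpha]\le\alpha$.*

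*(ii) For every $\lambda>0$, there are constants $e_n\to0$ such that $\pi_n\le1-F_k(Q_n)+e_n$ for every data set with $S\ge\lambda I_d$.*

*(iii) Under the conditions of Theorem 5, the test $\mathbb 1[\pi_n\le\alpha]$ agrees with $\phi_n$ with probability tending to one, under $P$ and under contiguous alternatives. It is therefore maximin in the same sense.*

Part (i) only requires that the signs be independent and uniform given the cosines. The cosines may be dependent or drift over time, as do the sunspot latitudes analyzed by GPV.

## 4 Hybrid sign tests

Theorem 2 also applies to moments that are not polynomial. Let $\bar U_\theta$ and $S_\theta$ be the sample averages of $U_\theta$ and $U_\theta U_\theta^T$. The specified-$\theta$ hybrid statistic of GPV is
$$Q_\theta^{\rm hyb}=nq\|\bar U_\theta\|^2+\frac{nq(q+2)}2\operatorname{tr}\big[(S_\theta-I_q/q)^2\big].$$
It checks the conditions
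$$\mathrm E[U_\theta]=0,\qquad\mathrm E[U_\theta U_\theta^T]=I_q/q.\tag{2}$$

**Proposition 1.** *Let $P$ be absolutely continuous and rotationally symmetric about $\theta_0$. Assume that every neighborhood of $\theta_0$ contains a point at which (2) fails. Then, for all $c>0$,*
$$\limsup_{n\to\infty}P\Big[\inf_\theta Q_\theta^{\rm hyb}>c\Big]\le\mathrm P\big[\chi^2_{(p-2)(p+1)/2}>c\big].$$

This needs neither a preliminary estimator nor a nonsingular Jacobian. Unlike Theorem 4, it is a pointwise statement in $P$.

## 5 Perspective for future research

Our optimality results require $\mu_P\ne0$ and concern exponential tilts. They do not assert optimality against the tangent alternatives of GPV. A version of Proposition 1 that is uniform near the uniform distribution would be a step in that direction. It would require an extension of Theorem 2 to noise that varies with $t$.

The tests may be conservative when $\sqrt n\,\mu_P$ is bounded, and their optimality in that regime is open. We have not studied their finite-sample power numerically. Finally, our argument uses the transitivity of $\mathcal O_\theta$ on the directions orthogonal to $\theta$. We do not know for which other symmetry groups Theorem 3 holds.

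## Supplement

### A Proofs of the main results

Lemmas 1–3 are stated and proved in Section B.

**Proof of Theorem 1.** Put $m:=q-1$ and $\omega_j:=j(j+m-1)$. We embed $x$ in a compact family that is preserved by mean curvature flow, and apply a maximum principle on this family.

*Step 1: the family and its flow.* Write $x=\sum_{j\in J}a_j^0x_j$ as in Lemma 1. For $a\in\mathbb R^J$, let $x_a:=\sum_ja_jx_j$. Let $\mathcal A$ be the unit sphere of $\mathbb R^J$. For $a\in\mathcal A$, the map $x_a$ takes values in $\mathcal S^{N-1}$. Define
$$M_a(y):=\max_uy^Tx_a(u),\qquad\omega(a):=\sum_j\omega_ja_j^2,\qquad b_j(a):=m\Big(1-\frac{\omega_j}{\omega(a)}\Big)a_j.$$
The vector field $b$ is smooth on $\mathcal A$, and tangent to it because $a^Tb(a)=0$. Its flow $a\mapsto a_\tau$ is thus defined for all $\tau\in\mathbb R$.

The function $M_a$ is convex and positively homogeneous on $\mathbb R^N$. It is nonnegative because $x_a$ has average zero. Where it is differentiable, its gradient is the unit vector $x_a(u)$, for any maximizer $u$.

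The tangential gradient of $M_a$ on $\mathcal S^{N-1}$ therefore has squared norm $1-M_a^2$ almost everywhere. The gradient of a Lipschitz function vanishes almost everywhere on each level set, so $M_a(\xi)$ has no atom in $[0,1)$. It has none at $1$ either, since $x_a(\mathcal S^{q-1})$ is a null set.

Let $F$ be the distribution function of $(\xi_1^2+\dots+\xi_q^2)^{1/2}$. Its density is $f(t)\propto t^m(1-t^2)^{(N-q-2)/2}$. Put
$$D(a,s):=\mathrm P[F(M_a(\xi))\le s]-s,\qquad(a,s)\in\mathcal A\times[0,1].$$
We have $|M_a-M_{a'}|\le\|a-a'\|$ on the unit sphere, and there are no atoms. Hence $D$ is continuous, and $D(a,0)=D(a,1)=0$. We must show that $D\le0$.

*Step 2: a differential inequality.* Let $\zeta\ge0$ be smooth with compact support in $(0,1)$. Define $\eta$, $\psi$ and $\sigma$ by
$$\eta(t):=\frac{\zeta(F(t))}{(1-t^2)f(t)},\qquad\psi(t):=\int_0^t\frac{\eta(r)}{r^2}\,dr,\qquad\sigma(F(t)):=t^2(1-t^2)f^2(t).$$
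The function $\sigma$ is continuous and positive on $(0,1)$. Differentiating $\zeta\circ F=(1-t^2)f\eta$ and dividing by $f$ gives
$$\zeta'(F(t))=(1-t^2)\eta'(t)+\Big(\frac mt-(N-1)t\Big)\eta(t).\tag{3}$$

Write $M:=M_{a_\tau}(\xi)$, which is Lipschitz in $\tau$. Where its derivative $\dot M$ exists, it equals $\xi^Tx_{b(a_\tau)}(u)$ for any maximizer $u$. Indeed, the smooth function $\tau'\mapsto\xi^Tx_{a_{\tau'}}(u)$ touches $\tau'\mapsto M_{a_{\tau'}}(\xi)$ from below at $\tau$.

Apply Lemma 2, then Lemma 3 and (3), then an integration by parts. For almost every $\tau$, this gives
$$\mathrm E[\psi'(M)\dot M]\le\mathrm E\Big[\eta(M)\Big(\Delta M_{a_\tau}(\xi)-\frac mM\Big)\Big]\le-\mathrm E[\zeta'(F(M))]=\int_0^1\zeta''(s)D(a_\tau,s)\,ds.\tag{4}$$
On the other hand, the change of variable $s=F(t)$ yields
$$\mathrm E[\psi(M)]=\psi(1)-\int_0^1\frac{\zeta(s)}{\sigma(s)}\big(D(a_\tau,s)+s\big)\,ds.\tag{5}$$

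Fix $\kappa>0$, and define the continuous functions
$$R(a,s):=\int_0^\kappa D(a_\tau,s)\,d\tau,\qquad\dot R(a,s):=D(a_\kappa,s)-D(a,s).$$
Then $\dot R(a,s)$ is the derivative of $\tau\mapsto R(a_\tau,s)$ at zero. Integrating (4) over $[0,\kappa]$ and using (5), we obtain $-\int\zeta\dot R/\sigma\le\int\zeta''R$. Thus, for every $a$,
$$\partial_s^2R(a,\cdot)\ge-\dot R(a,\cdot)/\sigma\tag{6}$$
in the sense of distributions on $(0,1)$.

*Step 3: the maximum principle.* Suppose that $R$ is positive somewhere. For small $\varepsilon>0$, the function $R(a,s)-\varepsilon s(1-s)$ then has a positive maximum on $\mathcal A\times[0,1]$. It is attained at some $(a^*,s^*)$ with $0<s^*<1$.

The flow through $a^*$ exists in both time directions, so $\dot R(a^*,s^*)=0$. By (6) and continuity, the function $s\mapsto R(a^*,s)-\varepsilon s(1-s)$ has distributional second derivative at least $\varepsilon$ near $s^*$. It is strictly convex there, which contradicts maximality.

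Hence $R\le0$. Dividing by $\kappa$ and letting $\kappa\downarrow0$ gives $D\le0$. ∎

**Proof of Theorem 2.** The vector $w(0)$ is fixed, hence zero. Write $Z=r\xi$, where $r=\|Z\|$ is independent of the uniform vector $\xi$, and condition on $r$. If $r^2\le c$, the infimum is at most $c$.

Suppose that $\sqrt c<r<\sup\|w\|$, and put $s:=(r^2-c)^{1/2}$. The function $\|w\|$ is continuous and radial. So there is $r_0>0$ such that $\|w(r_0u)\|=s$ for all unit vectors $u$. The map $x(u):=w(r_0u)/s$ satisfies the assumptions of Theorem 1. Moreover,
$$\|r\xi-sx(u)\|^2\le c\iff\xi^Tx(u)\ge s/r.$$
The conditional probability that the infimum exceeds $c$ is therefore at most
$$\mathrm P\Big[\max_u\xi^Tx(u)<\frac sr\Big]\le\mathrm P\Big[\sum_{i\le q}\xi_i^2<\frac{s^2}{r^2}\Big]=\mathrm P\Big[r^2\sum_{i>q}\xi_i^2>c\Big].$$
Integrating over $r$ proves the result, since $\sum_{i>q}Z_i^2\sim\chi^2_{N-q}$. ∎

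**Proof of Theorem 3.** Write $\Gamma:=\Gamma_{\theta_0}$, and identify $O\in O(q)$ with $\theta_0\theta_0^T+\Gamma O\Gamma^T\in\mathcal O_{\theta_0}$. This group acts without nonzero fixed vectors on $W:=\mathcal Z_{\theta_0}^\perp$, which has dimension $k+q$.

The orthogonal projection $\Pi$ onto $\mathcal Z_{\theta_0}$ is the Haar average of $\rho$ over $\mathcal O_{\theta_0}$. It therefore commutes with $\Sigma$, and $\Sigma^{\pm1/2}$ preserve $W$.

Let $y=(a_\ell h_\ell(\theta_0))_\ell$. By continuity of the distance, we may assume that every $a_\ell$ is nonzero. Let $c_*\in[0,1)$ be the largest zero of $\prod_{\ell\in\mathcal L}C_\ell$ in $[0,1)$. For $t\in\mathbb R^q$ with $\|t\|^2<1-c_*^2$, put
$$\theta(t):=(1-\|t\|^2)^{1/2}\theta_0+\Gamma t,\qquad z(t):=\Big(\frac{a_\ell\,h_\ell(\theta(t))}{C_\ell(\theta(t)^T\theta_0)}\Big)_{\ell\in\mathcal L}\in\mathcal K.\tag{7}$$
By (1), $\Pi z(t)=y$. Thus $w(t):=\Sigma^{-1/2}(z(t)-y)$ is a continuous equivariant map into $W$. It is unbounded, because a denominator in (7) tends to zero at the boundary of the ball. Since
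$$\operatorname{dist}_\Sigma(y+\Sigma^{1/2}Z,\mathcal K)\le\inf_t\|Z-w(t)\|,$$
Theorem 2 gives the first claim. The second follows by conditioning on $\Pi Y$, which is independent of $(I-\Pi)Y$. ∎

**Proof of Theorem 4.** Let $P\in\mathcal P_\lambda$, $\mu:=\mu_P$ and $\Sigma:=\Sigma_P$. The vectors $Y_i:=\Sigma^{-1/2}(h(X_i)-\mu)$ are i.i.d. and centered, have identity covariance, and satisfy $\|Y_i\|\le\beta:=2\sqrt{d/\lambda}$. We use two published bounds for such vectors.

- By Zhai (2018, Theorem 1.1), there is a coupling with $Z\sim\mathcal N(0,I_d)$ such that
$$\big(\mathrm E\|\sqrt n\,\bar Y-Z\|^2\big)^{1/2}\le5\sqrt d\,\beta(1+\log n)/\sqrt n.$$
- By the matrix Chernoff inequality (Tropp, 2012), for $\varepsilon\in(0,1)$ the smallest eigenvalue of $n^{-1}\sum_iY_iY_i^T$ is below $1-\varepsilon$ with probability at most $d\exp(-n\varepsilon^2/(2\beta^2))$.

Define $\gamma$ by $\gamma^3=\beta^2d\log^2n/n$, and let $\varepsilon:=\gamma/\sqrt d$. It suffices to bound the error by an absolute multiple of $\gamma$, so we may assume that $\gamma\le1/8$. Since $\beta^2\ge\mathrm E\|Y_1\|^2=d$, we have $d^2\le n\gamma^3$.

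The two bounds above and Markov's inequality give
$$\mathrm P[\|\sqrt n\,\bar Y-Z\|>\gamma]\le100\gamma,\qquad\mathrm P[\|\bar Y\|^2>\varepsilon]\le\frac d{n\varepsilon}\le\gamma^2,$$
$$d\,e^{-n\varepsilon^2/(2\beta^2)}=d\,e^{-\log^2n/(2\gamma)}\le\sqrt n\,e^{-2\log n-1/(4\gamma)}\le4\gamma.$$
Outside an event of probability at most $105\gamma$, we therefore have $S\ge(1-2\varepsilon)\Sigma$ and $\|\sqrt n\,\bar Y-Z\|\le\gamma$. As $\mathcal K$ is a cone, this implies
$$(1-2\varepsilon)\sqrt{Q_n}\le\operatorname{dist}_\Sigma(\sqrt n\,\mu+\Sigma^{1/2}Z,\mathcal K)+\gamma.$$
Theorem 3 applies whatever the size of $\sqrt n\,\mu$, and yields
$$P[Q_n>c]\le\mathrm P[\chi_k>(1-2\varepsilon)\sqrt c-\gamma]+105\gamma.$$

The densities $g_k$ of $\chi_k$ are bounded by an absolute constant $C_0$. They also satisfy $tg_k(t)=\mathrm E[\chi_k]\,g_{k+1}(t)\le C_0\sqrt k$. Hence the last probability exceeds $\mathrm P[\chi_k>\sqrt c]$ by at most
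$$C_0\gamma-C_0\sqrt k\log(1-2\varepsilon)\le4C_0\gamma.\qquad∎$$

**Proof of Theorem 5.** Write $\mu=(a^0_\ell h_\ell(\theta_0))_\ell$, and consider the map $(t,a)\mapsto(a_\ell h_\ell(\theta(t)))_\ell$ at $(0,a^0)$. Its derivatives in $a$ span $\mathcal Z_{\theta_0}$. By (1), its derivative in a direction $v\in\mathbb R^q$ is orthogonal to $\mathcal Z_{\theta_0}$, with squared norm $\|v\|^2\sum_\ell(a_\ell^0)^2d_\ell C_\ell'(1)$. This is positive for $v\ne0$, so the map is an immersion.

Its image contains a neighborhood of $\mu$ in $\mathcal K$. Indeed, suppose that $(a_\ell^nh_\ell(\theta_n))_\ell\to\mu$, and choose $\ell$ with $a_\ell^0\ne0$. Then $|C_\ell(\theta_n^T\theta_0)|\to1$. Since $\mathcal Z_{-\theta}=\mathcal Z_\theta$, we may change signs so that $\theta_n\to\theta_0$, and then $a^n\to a^0$. Thus $\mathcal K$ is, near $\mu$, a manifold of dimension $|\mathcal L|+q=d-k$.

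(i) By contiguity and Le Cam's third lemma, $S\to\Sigma$ in probability and $\sqrt n(\bar h-\mu)$ converges in law to $\mathcal N(\mathrm E_P[hs],\Sigma)$. Replacing $\mathcal K$ by its tangent space gives
$$Q_n=\operatorname{dist}_\Sigma^2(\sqrt n(\bar h-\mu),T)+o_{\rm P}(1),$$
which proves the claim.

(ii) The tilt in direction $\tau$ has score $\tau^T(h-\mu)$, so its noncentrality is $\delta^2(\tau)$. This gives equality for $\phi_n$.

For the upper bound, restrict $\tau$ to the $k$-dimensional space $T^\perp$, on which $\delta^2(\tau)=\tau^T\Sigma\tau$. This exponential submodel is locally asymptotically normal. In suitable linear coordinates, its limit experiment is $Z\sim\mathcal N(\nu,I_k)$ with $\|\nu\|^2=\delta^2(\tau)$.

Along a subsequence, the power functions of $\psi_n$ converge to that of a test of level at most $\alpha$ in this experiment (van der Vaart, 1998, Chapter 15). Against the uniform mixture over $\|\nu\|^2=c$, the Neyman–Pearson test rejects for large $\|Z\|$. Its power is the stated bound, and the minimum power on that sphere is at most the average power. ∎

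**Proof of Corollary 1.** The upper bounds on the level follow from Theorem 4. For equality in (i), apply Theorem 5(i) to the density $1+(1-\lambda)C_\ell(x^T\theta_0)$, with $\ell\in\mathcal L$.

For consistency, let a superscript $(L)$ refer to $\mathcal L=\{1,\dots,L\}$. The sets $\{\theta:\mu_P^{(L)}\in\mathcal Z_\theta^{(L)}\}$ are compact and decreasing in $L$. If none were empty, they would share a point $\theta$. The integrals of all polynomials under $P$ would then be $\mathcal O_\theta$-invariant, and $P$ would be rotationally symmetric.

Under an alternative, therefore, $\mu_P^{(L)}\notin\mathcal K^{(L)}$ for some $L$, and $Q_n^{(L)}/n$ has a positive limit. By absolute continuity, $S$ is almost surely invertible when $n>d$. The Mahalanobis norm of a subvector is at most that of the full vector, so $Q_n^{(L_n)}\ge Q_n^{(L)}$ for large $n$. The critical value is $O(d)=o(n)$, and consistency follows. ∎

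**Proof of Theorem 6.** (i) Let $\theta_0$ be an axis of $P$. Given the cosines about $\theta_0$, the variables $Q_n$ and $Q^*_{n,\theta_0}$ are independent and identically distributed. The $p$-value at $\theta_0$ is thus valid, and $\pi_n$ is at least as large.

(ii) Take any sequence of data sets with $S\ge\lambda I_d$, and any sequence of axes. It suffices to show that every subsequence has a further subsequence along which
$$\limsup_n\ \sup_c\big(\mathrm P[Q_n^*\ge c]-\mathrm P[\chi_k^2\ge c]\big)\le0,\tag{8}$$
where the data are held fixed. Since $Q_n$ is invariant under a common rotation of the data, we may assume that all the axes equal $\theta_0$.

Let $\Sigma_n$ be the covariance of $h$ under the $\mathcal O_{\theta_0}$-average of the empirical distribution. It commutes with $\rho(\mathcal O_{\theta_0})$, has trace at most $d$, and satisfies
$$\Sigma_n\ge\int\rho(O)S\rho(O)^T\,dO\ge\lambda I_d.$$
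Pass to a subsequence along which $\Sigma_n\to\Sigma$. Since $h$ is bounded, the randomized covariance $S^*$ tends to $\Sigma$ in probability.

Write $\sqrt n\,\bar h^*=y_n+Z_n$, where $y_n:=\sqrt n\,\Pi\bar h$ is not random. The vector $Z_n=n^{-1/2}\sum_i(I-\Pi)h(O_iX_i)$ is a normalized sum of independent, bounded, centered vectors. Its covariance is $(I-\Pi)\Sigma_n(I-\Pi)$.

By the Lindeberg and Skorokhod theorems, we may assume that $(Z_n,S^*)\to(\Sigma^{1/2}Z,\Sigma)$ almost surely, with $Z$ as in Theorem 3. Put $T_n:=\operatorname{dist}_\Sigma(y_n+\Sigma^{1/2}Z,\mathcal K)$, which is at most $\|Z\|$ because $y_n\in\mathcal K$. Then $\sqrt{Q_n^*}\le T_n+o(1)$ almost surely. Theorem 3 gives $T_n\le_{\rm st}\chi_k$ for every $n$, and (8) follows.

(iii) By (ii) and Theorem 5(i), the probability under $P$ that $\phi_n=1$ and $\pi_n>\alpha$ tends to zero. Also $\mathrm E_P[\phi_n]\to\alpha$, whereas $P[\pi_n\le\alpha]\le\alpha$. So the opposite disagreement has vanishing probability too. Contiguity extends this to the alternatives. ∎

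**Proof of Proposition 1.** For $\|t\|\le1/2$, take $\theta(t)$ as in (7), and choose the frame
$$\Gamma_{\theta(t)}:=\Gamma\Big(I_q-\frac{tt^T}{1+(1-\|t\|^2)^{1/2}}\Big)-\theta_0t^T.$$
The statistic does not depend on this choice. With $U:=U_{\theta(t)}$, let
$$f_t(X):=\Big(\sqrt q\,U,\ \sqrt{q(q+2)/2}\,(UU^T-I_q/q)\Big).$$
This takes values in the sum of $\mathbb R^q$ and the traceless symmetric matrices, with the Frobenius norm. That space has dimension $q+(p-2)(p+1)/2$, and $O(q)$ acts on it without nonzero fixed vectors.

We have $Q^{\rm hyb}_{\theta(t)}=\|n^{-1/2}\sum_if_t(X_i)\|^2$, and $f_0(X)$ is centered with identity covariance. The map $w(t):=\mathrm E[f_t(X)]$ is continuous by dominated convergence, and equivariant by the choice of frame. By assumption, $w$ does not vanish identically near zero. Hence there are $r_n\downarrow0$ with $\sqrt n\sup_{\|t\|\le r_n}\|w(t)\|\to\infty$.

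The coordinates of $f_t(x)$ are bounded and jointly semialgebraic in $(t,x)$. They thus form VC-subgraph classes, which are Donsker. Since $f_t\to f_0$ in $L^2(P)$ as $t\to0$, asymptotic equicontinuity gives
$$\inf_\theta(Q_\theta^{\rm hyb})^{1/2}\le\inf_{\|t\|\le r_n}\Big\|n^{-1/2}\sum_if_0(X_i)+\sqrt n\,w(t)\Big\|+o_{\rm P}(1).$$
The infimum on the right is a 1-Lipschitz function of the normalized sum, which can be coupled with a standard normal vector up to $o_{\rm P}(1)$. Theorem 2, applied to $-\sqrt n\,w$, concludes the proof. ∎

### B Required lemmas

We keep the notation of the proof of Theorem 1. Let $\tilde C_j$ be the normalized Gegenbauer polynomial for $\mathcal S^{q-1}$, which is the Chebyshev polynomial if $q=2$. It satisfies $\tilde C_j'(1)=\omega_j/m$.

We also use the following facts on convex functions (Evans and Gariepy, 1992, Sections 6.3–6.4). A convex function on $\mathbb R^N$ has a second-order Taylor expansion almost everywhere. Its distributional Laplacian is a nonnegative Radon measure, whose absolutely continuous part is the trace of the Hessian in that expansion. We denote this trace by $\Delta$. By homogeneity, $\Delta M_a$ is defined almost everywhere on $\mathcal S^{N-1}$.

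**Lemma 1.** *There are a finite set $J$ of positive integers, a unit vector $a^0\in\mathbb R^J$ and equivariant maps $x_j$ such that $x=\sum_ja_j^0x_j$. The coordinates of $x_j$ are spherical harmonics of degree $j$, and*
$$x_i(u)^Tx_j(v)=\mathbb 1[i=j]\,\tilde C_j(u^Tv).$$

*Proof.* The coordinates of $x$ span a finite-dimensional $O(q)$-invariant space of continuous functions. Such a space is a finite sum of spaces of spherical harmonics. Degree zero is absent, since the average of $x$ is a fixed vector.

Projection onto a given degree commutes with $O(q)$. Each nonzero component of $x$ is therefore equivariant and has constant norm. Write it as $a_j^0x_j$, with $\|x_j\|=1$.

As a function of $v$, the product $x_i(u)^Tx_j(v)$ is a harmonic of degree $j$ that is invariant under the stabilizer of $u$. It thus equals $c_{ij}\tilde C_j(u^Tv)$, where $c_{ij}:=x_i(u)^Tx_j(u)$ is constant. Exchanging the roles of $u$ and $v$, it also equals $c_{ij}\tilde C_i(u^Tv)$. So $c_{ij}=0$ for $i\ne j$, and $\|a^0\|=\|x\|=1$. ∎

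**Lemma 2.** *Let $a\in\mathcal A$. Suppose that $M_a$ has a second-order expansion at $y$ and that $t:=M_a(y)>0$. Then, for any maximizer $u$,*
$$y^Tx_{b(a)}(u)\le t^2\Big(\Delta M_a(y)-\frac mt\Big).$$

*Proof.* Take $m$ geodesics of $\mathcal S^{q-1}$ leaving $u$ in orthogonal directions, each with speed $(m/\omega(a))^{1/2}$. Let $c_1,\dots,c_m$ be their images under $x_a$.

Differentiating the identity of Lemma 1 in both variables shows that the vectors $e_i:=c_i'(0)$ are orthonormal. They are orthogonal to $x_a(u)$ because $\|x_a\|=1$, and to $y$ because $u$ is a maximizer. The spherical Laplacian of $x_j$ is $-\omega_jx_j$, so
$$\sum_{i=1}^mc_i''(0)=-\frac m{\omega(a)}\sum_j\omega_ja_jx_j(u)=x_{b(a)}(u)-m\,x_a(u).\tag{9}$$
Thus $x_{b(a)}(u)$ is the mean curvature vector of $x_a$ in $\mathcal S^{N-1}$.

As $\varepsilon\to0$,
$$M_a(y+\varepsilon e_i)\ge(y+\varepsilon e_i)^Tc_i(\varepsilon/t)=t+\varepsilon^2\Big(\frac1t+\frac{y^Tc_i''(0)}{2t^2}\Big)+o(\varepsilon^2).$$
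The second derivative of $M_a$ in the direction $e_i$ is therefore at least $2/t+y^Tc_i''(0)/t^2$. In the remaining directions it is nonnegative, by convexity. Summing and using (9),
$$\Delta M_a(y)\ge\frac{2m}t+\frac{y^Tx_{b(a)}(u)-mt}{t^2},$$
which is the claim. ∎

**Lemma 3.** *Let $a\in\mathcal A$ and $M:=M_a(\xi)$. If $\eta\ge0$ is smooth with compact support in $(0,1)$, then*
$$\mathrm E[\eta(M)\Delta M_a(\xi)]\le\mathrm E\big[(N-1)M\eta(M)-(1-M^2)\eta'(M)\big].$$

*Proof.* Let $g\ge0$ be smooth with compact support in $(0,\infty)$ and $\int g(r)r^{N-2}dr=1$. The function $\Psi(y):=g(\|y\|)\,\eta(M_a(y)/\|y\|)$ is nonnegative, Lipschitz and compactly supported. By mollification, it is an admissible test function for the distributional Laplacian of $M_a$. Dropping the nonnegative singular part gives
$$\int\Psi\,\Delta M_a\,dy\le-\int\nabla\Psi^T\nabla M_a\,dy.$$
At almost every $y=r\xi$, we have $\Delta M_a(y)=\Delta M_a(\xi)/r$, $\|\nabla M_a\|=1$ and $\xi^T\nabla M_a=M$. Hence
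$$\nabla\Psi^T\nabla M_a=g'(r)M\eta(M)+\frac{g(r)}r(1-M^2)\eta'(M).$$
Integrate in polar coordinates, and use $-\int g'(r)r^{N-1}dr=N-1$. ∎
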